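\documentclass[aps,prl,reprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Entanglement Reversibility and Its Classical Analog Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A bipartite state has reversible entanglement if local operations and classical communication can distill as many ebits from it as are needed to prepare it. A tripartite distribution has reversible secrecy if the same holds for secret bits under public discussion. We prove that, with two-way communication, both properties are undecidable, already in one fixed (very large) dimension. More precisely, every effectively closed set of real numbers is the set of reversible members of a one-parameter semialgebraic family of states, and of a matching family of distributions, along which the cost is constant. Hence in large dimensions neither property can be characterized by algebraic and entropic conditions on boundedly many copies with auxiliary systems of bounded size. Our main tool is a converse for these families, which turns any asymptotically lossless protocol on many copies into a classical protocol on one copy.
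\end{abstract}

\maketitle

A resource theory puts two prices on an object: how much of a standard resource is needed to make it, and how much can be recovered from it. For a bipartite state $\rho_{AB}$ under local operations and classical communication (LOCC), these are the \textit{entanglement cost} $E_C$ \cite{HHT} and the \textit{distillable entanglement} $E_D$ \cite{BDSW}. For a distribution $p_{XYZ}$ held by Alice, Bob and an eavesdropper Eve, under local operations and public communication, they are the \textit{key cost} $K_C$ \cite{RW} and the \textit{distillable key} $K_D$ \cite{Maurer,AC}. Throughout, communication is two-way with any number of rounds, and errors must vanish as the number of copies grows. One always has $E_D\leq E_C$ and $K_D\leq K_C$, and an object is \textit{reversible} when equality holds.

Which objects are reversible? Pure states are \cite{BBPS}, and so are mixtures of pure states that carry locally readable flags. It was conjectured in 1998 that there are no others \cite{HHH}, and later work found evidence for statements of this kind \cite{VWW,COF}. Chitambar, Fortescue and Hsieh \cite{CFH} posed the classical problem, solved it when one party is binary, and conjectured that a class they called UBI-PD$\downarrow$ is the general answer. They also introduced the LOCC-flagged states, and raised the hope that in both theories one copy is enough to decide reversibility. Very recently, Dong \textit{et al.}\ \cite{Dong} proved that the cost of a reversible state equals its single-copy entanglement of formation. They classified the reversible states for which one side is a qubit (see also \cite{ZS}) or a qutrit, and those of small rank or nullity. They also found a reversible $11\times34$ state that is not LOCC-flagged, and left the general classification open.

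We show that no effective classification exists in either theory. In some fixed dimension, no algorithm decides whether $E_D=E_C$, and on some fixed alphabets, none decides whether $K_D=K_C$. Along a semialgebraic curve of states, the reversible ones can form any effectively closed set, such as the integers or the Cantor set (Theorem~\ref{Thm:Universal}). The cost plays no part in this, as it is known and constant along the curve.

The proof builds a state that can be distilled without loss only if the conversation between Alice and Bob multiplies matrices forever without producing a negative number. The main difficulty is to exclude collective protocols. All our states are reversible under separable operations, so the Rains bound \cite{Rains} and the relative entropy of entanglement cannot detect any loss. We use instead a technique from parallel repetition \cite{Raz,BRWY}. We first describe the computation, and then the states that enforce it.

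\medskip
\noindent\textit{A Walk That Multiplies Matrices.}
An \textit{instance} consists of real $d\times d$ matrices $G_+,G_-$ and vectors $\eta,v_0\in\mathbb{R}^d$, with $\|v_0\|_\infty\leq1$ and $\|G_\pm v\|_\infty\leq\|v\|_\infty/4$ for all $v$. It is \textit{positive} if $\eta\cdot Gv_0\geq0$ for every nonempty product $G$ of the matrices $G_\pm$.

Let Alice control a point $\bu=(u_0,u_+,u_-)$ of the cube $[-2,2]^{3d}$, and let Bob control a level $\ell\in[-2,2]$. They start at $\bu^*=(v_0,0,0)$ and $\ell=0$. In a \textit{move}, one party replaces their own variable by a finitely valued random one with the same mean. Such walks are the bi-martingales of Aumann and Hart \cite{AH}, which also describe secure two-party computation \cite{BKMN}. Define five polytopes in the cube by
\begin{align}
\Gamma_0&:\quad u_0+u_++u_-=0,\notag\\
\Gamma_{\pm1}&:\quad u_\pm=-G_\pm u_0,\quad u_\mp=0,\notag\\
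\Gamma_{\pm2}&:\quad u_0=u_\mp=0,\quad \eta\cdot u_\pm\geq0.
\end{align}
An \textit{exit} is a pair $(\bu,\ell)$ in which $\bu$ is a vertex of $\Gamma_\ell$. We list the exits as $(\bu_t,\ell_t)$, with $t$ in a finite set $T$. Below, \textit{sublinear} means convex and positively homogeneous.

\begin{lemma}
\label{Lem:Walk}
(a) If the instance is positive, then for every $r$ some finite walk ends at an exit with probability at least $1-8^{-r}$.
(b) If it is not, then there is a continuous function $f$ on $\mathbb{R}^{3d}\times[-2,2]$, sublinear in $\bu$ and convex in $\ell$, that vanishes at all exits and has $f(\bu^*,0)>0$.
\end{lemma}

\noindent Proofs omitted from the main text are given in the Supplemental Material.

\medskip
\noindent\textit{Tiled States and Tiled Distributions.}
Alice will hold a \textit{symbol} $x\in\mc{A}$ and a \textit{register} $j\in\mathbb{Z}_N$. Bob will hold a symbol $y\in\mc{B}$ and a register of the same size. The registers carry the entanglement or the key, while the symbols steer the conversation. If the parties talk only about their symbols, each transcript has probability $a(x)b(y)$ for some nonnegative functions $a$ and $b$. Initially $a=b=1$. A message from Alice splits $a$ into a sum $\sum_ma_m$, and a message from Bob splits $b$.

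We encode points and levels as nonnegative functions of mean one:
\begin{equation}
\hat{\bu}(i,\pm)=1\pm\tfrac13(\bu-\bu^*)_i,\qquad \hat\ell(\pm)=1\pm\tfrac12\ell.
\end{equation}
The first is defined on $\mc{I}=\{1,\dots,3d\}\times\{\pm\}$. Put
\begin{align}
\mc{A}_0&=\big(\mc{I}\times\{\pm1\}^{T\times\{\pm1\}}\big)\cup\{e_+,e_-\},\notag\\
\mc{B}_0&=\{\pm\}\times\{\pm1\}^T,
\end{align}
and write the elements of the two products as $(\iota,w)$ and $(\nu,h)$. The alphabets $\mc{A}$ and $\mc{B}$ are obtained by adding the \textit{lock symbols} $x_1,\dots,x_4$ and $y_1,\dots,y_4$. Given $a$ and $b$, let $\xi(\iota)$ be the average of $a(\iota,w)$ over $w$, and let $\zeta(\nu)$ be the average of $b(\nu,h)$ over $h$. Their means are denoted by $\bar\xi$ and $\bar\zeta$. For $h\in\{\pm1\}^T$, let $L_h$ be the space of functions on $\mc{A}_0$ of the form
\begin{align}
\label{Eq:Lh}
a(\iota,w)&=\xi(\iota)+\sum_t\lambda_t\,\hat{\bu}_t(\iota)\,w_{t,h_t},\notag\\
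a(e_\pm)&=\bar\xi\pm\sum_t\lambda_t,
\end{align}
with real $\lambda_t$. Let $L_B$ be the space of functions on $\mc{B}_0$ of the form
\begin{equation}
\label{Eq:LB}
b(\nu,h)=\zeta(\nu)+\sum_t\lambda'_t\,\hat\ell_t(\nu)\,h_t.
\end{equation}
Informally, Bob may reveal the bit $h_t$ only from level $\ell_t$, and Alice may then answer with $w_{t,h_t}$ only from the point $\bu_t$.

A \textit{test on Alice} consists of a \textit{flag} $y\in\mc{B}$ and a list of distributions $\mu$ on $\mc{A}$. Its condition is that $\mu(a):=\sum_x\mu(x)a(x)$ takes the same value for all $\mu$ in the list. Tests on Bob are defined in the same way. A test is \textit{live} if its flag has nonzero weight, and $(a,b)$ is \textit{admissible} if it meets the condition of every live test. Our tests are shown in Table~\ref{Tab:Tests}.

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{cll}
Flag & Condition & Tile\\
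\hline
$(\nu,h)$ & $a|_{\mc{A}_0}\in L_h$ & $\mc{A}_0\times\{(\nu,h)\}$\\
$x_1$ & $b|_{\mc{B}_0}\in L_B$ & $\{x_1\}\times\mc{B}_0$\\
$y_3$ & $a(x_{1,2,3})=a(e_+)$ & $(\mc{A}_0\cup\{x_{1,2,3}\})\times\{y_3\}$\\
$x_3$ & $b(y_4)=\bar\zeta$ & $\{x_3\}\times(\mc{B}_0\cup\{y_4\})$\\
$y_4$ & $a(x_4)=a(e_-)$ & $(\mc{A}_0\cup\{x_4\})\times\{y_4\}$\\
$x_4$ & $b(y_{1,2,3})=\bar\zeta$ & $\{x_4\}\times(\mc{B}_0\cup\{y_{1,2,3}\})$
\end{tabular}
\end{ruledtabular}
\caption{The tests. The first row gives one test for each element of $\mc{B}_0$. The notation $x_{1,2,3}$ stands for each of $x_1,x_2,x_3$.}
\label{Tab:Tests}
\end{table}

In the last four rows, the lists consist of the obvious point masses and, for $\bar\zeta$, the uniform distribution on $\mc{B}_0$. In the first row, the list consists of the distributions $(1+\frac12\Pi\delta_x)/|\mc{A}_0|$ for $x\in\mc{A}_0$, where $\Pi$ is the orthogonal projector onto $L_h^\perp$. Since $1\in L_h$, these give equal values exactly when $a|_{\mc{A}_0}\in L_h$. The second row is treated likewise. The last four tests form a cycle in which each keeps the flag of the next one alive, as in the pinwheel patterns of Refs.~\cite{Kush,Domino}.

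For a listed distribution $\mu$ on $\mc{A}_0$ and signs $\varsigma\in\{\pm1\}^{\mc{A}_0}$, put $\ket{\mu,\varsigma}=\sum_x\varsigma_x\sqrt{\mu(x)}\ket{x}$. Then
\begin{equation}
\label{Eq:Signs}
\E_\varsigma\op{\mu,\varsigma}{\mu,\varsigma}=\sum_x\mu(x)\op{x}{x}.
\end{equation}
A point mass on a lock symbol is represented by its basis vector. Let $\Sigma_A$ be the indexed family of all the vectors $\ket{\mu,\varsigma}$ and all basis vectors $\ket{x}$, and define $\Sigma_B$ likewise. Choose $N\geq2$ at least as large as the number of vectors belonging to any one test. We use \textit{components} $z\in\mc{Z}$ of the form
\begin{equation}
\ket{\psi_z}=\frac1{\sqrt N}\sum_{j\in\mathbb{Z}_N}\ket{\sigma_{z,j},j}_A\ket{\tau_{z,j},j+\phi_z}_B,
\end{equation}
with $\sigma_{z,j}\in\Sigma_A$ and $\tau_{z,j}\in\Sigma_B$. There are three kinds.
\begin{itemize}
\item[(i)] Each test on Alice gives a component in which $\tau_{z,j}$ is the flag and $\sigma_{z,j}$ runs through all vectors of the test, with repetitions if needed. The same is done for tests on Bob.
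\item[(ii)] Each $\sigma\in\Sigma_A$ supported on $\mc{A}_0$ gives a \textit{reference} component with $\sigma_{z,j}=\sigma$ and $\tau_{z,j}=y_2$. Each $\tau\in\Sigma_B$ supported on $\mc{B}_0$ gives one with $\sigma_{z,j}=x_2$ and $\tau_{z,j}=\tau$.
\item[(iii)] There are four \textit{corners}, in which $(\sigma_{z,j},\tau_{z,j})$ is a fixed element of $\{x_1,x_2\}\times\{y_1,y_2\}$.
\end{itemize}
The shift $\phi_z$ is $1$ for the corner $(x_2,y_2)$ and $0$ for all other components. The \textit{tiled state} and \textit{tiled distribution} of the instance are
\begin{align}
\rho&=\frac1{|\mc{Z}|}\sum_z\op{\psi_z}{\psi_z},\notag\\
p(xj,yj',z)&=\frac1{|\mc{Z}|}\,|\langle x,j,y,j'|\psi_z\rangle|^2.
\end{align}
The symbols of each component lie in one \textit{tile}. The tiles are the rectangles in Table~\ref{Tab:Tests}, the two reference tiles $\mc{A}_0\times\{y_2\}$ and $\{x_2\}\times\mc{B}_0$, and the four single corners. They are pairwise disjoint.

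\begin{lemma}
\label{Lem:Cost}
For every instance, $E_C(\rho)=K_C(p)=\log N$.
\end{lemma}

\medskip
\noindent\textit{When does $E_D(\rho)=E_C(\rho)$?}
Projecting onto the tiles is a separable measurement, and it leaves $\log N$ ebits. The question is whether LOCC can do as well. If the instance is positive, the parties can walk to an exit, break the cycle of tests there, and find the tile while keeping all their entanglement, a task of the kind studied in Ref.~\cite{Cohen}.

\begin{proposition}
\label{Prop:Yes}
If the instance is positive, then $E_D(\rho)=K_D(p)=\log N$.
\end{proposition}

For the converse we run an optimal protocol on a source from which the resource has been removed. In this \textit{decoupled source} $\pi$, the component $Z$ and the registers $J,J'$ are independent and uniform. Alice receives the classical \textit{label} $S=(\sigma_{Z,J},J)$, and Bob receives $R=(\tau_{Z,J'},J')$. The pair $(S,R)$ determines $(Z,J,J')$, because the tiles are disjoint.

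For a function $q$ on the support of $\pi$, consider the following linear relations.
\begin{itemize}
\item[(R1)] For every $z$, the value of $q$ is unchanged when $j$ or $j'$ is changed.
\item[(R2)] For all listed $\mu$ on $\mc{A}_0$, all $j$ and all $r=(y_2,j')$,
\[\E_\varsigma\,q\big(((\mu,\varsigma),j),r\big)=\sum_x\mu(x)\,q\big((x,j),r\big),\]
and likewise with the parties exchanged.
\end{itemize}
Let $V_1(q)$ be the sum of the absolute errors in these finitely many equations, and let
\begin{equation}
V_2(q)=\min_{k,l\in\{1,2\}}q\big((x_k,0),(y_l,0)\big).
\end{equation}
The \textit{defect} of a finite classical protocol on the labels is the sum of $(V_1+V_2)(q)$ over its complete transcripts, where $q(s,r)=a(s)b(r)$ is the probability of the transcript. Zero defect means that each transcript reveals nothing about the registers, respects Eq.~\eqref{Eq:Signs}, and rules out a corner.

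\begin{proposition}
\label{Prop:Reduction}
If $E_D(\rho)=\log N$ or $K_D(p)=\log N$, then there are protocols on one pair of labels with arbitrarily small defect.
\end{proposition}

\begin{proposition}
\label{Prop:No}
If the instance is not positive, then the defect of all protocols is bounded below by a positive constant.
\end{proposition}

\noindent The idea behind Proposition~\ref{Prop:No} is that ruling out a corner means ruling out a lock symbol, which the tests first allow at an exit. Lemma~\ref{Lem:Cost} and the three propositions together give the following.

\begin{theorem}
\label{Thm:Tiled}
For the tiled state $\rho$ and tiled distribution $p$ of any instance, the following are equivalent: $E_D(\rho)=E_C(\rho)$; $K_D(p)=K_C(p)$; the instance is positive.
\end{theorem}

\medskip
\noindent\textit{Undecidability of Reversibility.}
A set $\Theta\subseteq\mathbb{R}$ is \textit{effectively closed} if its complement is the union of a computably enumerable family of open intervals with rational endpoints.

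\begin{theorem}
\label{Thm:Universal}
Let $\Theta\subseteq\mathbb{R}$ be effectively closed. There are an integer $N\geq2$, states $\rho_\theta$ of one finite dimension, and distributions $p_\theta$ on fixed finite alphabets, such that for all $\theta\in\mathbb{R}$ we have $E_C(\rho_\theta)=K_C(p_\theta)=\log N$ and
\begin{align}
E_D(\rho_\theta)=E_C(\rho_\theta)&\iff\theta\in\Theta,\notag\\
K_D(p_\theta)=K_C(p_\theta)&\iff\theta\in\Theta.
\end{align}
All entries are semialgebraic functions of $\theta$. For rational $\theta$ they can be computed exactly, and they are algebraic for $\rho_\theta$ and rational for $p_\theta$.
\end{theorem}

\begin{proof}
Write each enumerated interval as $|n_3\theta-n_1+n_2|<n_4$, with natural numbers $n_1,\dots,n_4$. By the Davis-Putnam-Robinson-Matiyasevich theorem \cite{Mat}, there is an integer polynomial $Q_0(\mathbf{n})$, $\mathbf{n}=(n_1,\dots,n_k)$, such that $(n_1,\dots,n_4)$ is enumerated exactly when it extends to a zero of $Q_0$ in $\mathbb{N}^k$. Put
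\[Q(\theta,\mathbf{n})=(n_3\theta-n_1+n_2)^2+n_4^2\,(Q_0(\mathbf{n})^2-1).\]
Then $\theta\in\Theta$ iff $Q(\theta,\mathbf{n})\geq0$ for all $\mathbf{n}\in\mathbb{N}^k$.

We turn this into a threshold problem for matrix products, of the type familiar from probabilistic automata \cite{BC}. Let $v(\theta,\mathbf{n})$ be the vector of all monomials of degree at most $\deg Q$, so that $Q=\eta\cdot v$ for an integer vector $\eta$. Incrementing $n_1$ and cyclically shifting $\mathbf{n}$ both act on $v$ by integer matrices. Divide these by a large integer to obtain $G_\pm$, and set $v_0=v(\theta,\mathbf{0})/(1+\theta^2)^{\deg Q}$. Nonempty sequences of the two operations lead from $\mathbf{0}$ to every point of $\mathbb{N}^k$. Hence the instance is positive iff $\theta\in\Theta$, and Theorem~\ref{Thm:Tiled} applies.

Only $v_0$ depends on $\theta$, so the exits, the alphabets and $N$ are fixed. The entries of $p_\theta$ are obtained from $v_0$ by linear algebra over the rationals, and those of $\rho_\theta$ require in addition only square roots.
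\end{proof}

\begin{corollary}
\label{Cor:Undecidable}
In some fixed dimension, no algorithm decides whether a state with algebraic entries has $E_D=E_C$. On some fixed alphabets, no algorithm decides whether a rational distribution has $K_D=K_C$. In both cases the reversible inputs are not even computably enumerable.
\end{corollary}

\begin{proof}
Let the complement of $\Theta$ be the union of the intervals $(e-\frac12,e+\frac12)$ over the indices $e$ of halting Turing machines. Then $\rho_e$ and $p_e$ are reversible iff machine $e$ never halts.
\end{proof}

So no notion of finite, mechanically checkable certificate captures reversibility, however many copies, rounds or catalysts the certificate may use. In particular, the class UBI-PD$\downarrow$ with finite discussions cannot contain every reversible distribution, and neither can any enlargement of it by finite protocols with algebraic conditions. Entropic criteria are excluded by a separate argument.

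\begin{corollary}
\label{Cor:Definable}
For sufficiently large fixed dimensions and alphabets, neither the reversible states nor the reversible distributions can be defined by a first-order formula over the reals built from $+$, $\times$, $<$ and $\log$.
\end{corollary}

\begin{proof}
By Wilkie's theorem \cite{Wilkie}, every subset of $\mathbb{R}$ defined by such a formula is a finite union of points and intervals. Apply Theorem~\ref{Thm:Universal} with $\Theta=\mathbb{Z}$.
\end{proof}

\noindent Such formulas include all criteria that compare entropies optimized over ensembles, extensions, auxiliary variables or protocols on several copies, provided that all sizes are bounded in terms of the dimension.

\medskip
\noindent\textit{Conclusions.}
Entanglement and secrecy are on an equal footing with respect to reversibility: one construction makes both undecidable. The classifications known in low dimensions \cite{CFH,Dong,ZS} therefore have no effective extension to all dimensions. The obstruction is the length of the conversation. Every reversible member of our families is distilled by a discussion on a single copy, which ends with probability one but is given no bound on its number of rounds.

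Our dimensions are enormous, and the smallest dimension in which reversibility is undecidable is unknown. We do not claim that the distillation rates are hard to approximate, since the gaps obtained here can be extremely small. It also remains possible that reversibility has a description by a \textit{limit} of single-copy protocols with growing catalysts, as asked in Ref.~\cite{Dong}. By Corollary~\ref{Cor:Undecidable}, such a description could not be turned into a test.

\onecolumngrid
\appendix

\begin{center}
\textbf{\large Supplemental Material}
\end{center}

\section{Properties of the Walk}

\begin{proof}[Proof of Lemma~\ref{Lem:Walk}]
(a) Write $[v]_0$, $[v]_+$ or $[v]_-$ for the point with $v$ in the indicated slot and zeros elsewhere. Suppose the walk is at $([v]_0,0)$, where $\|v\|_\infty\leq1$ and $v$ is a positive multiple of $Gv_0$ for a possibly empty product $G$. The parties make the following moves, each with two equally likely outcomes.
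\begin{itemize}
\item[1.] Bob moves to level $+1$ or $-1$. Call the sign $\pm$ and put $v'=G_\pm v$.
\item[2.] Alice moves to $[2v]_0-[2v']_\pm\in\Gamma_{\pm1}$, or to $[2v']_\pm$.
\item[3.] In the latter case Bob moves to level $\pm2$, where $[2v']_\pm\in\Gamma_{\pm2}$ by positivity, or to level $0$.
\item[4.] In the latter case Alice moves to $[4v']_\pm-[4v']_0\in\Gamma_0$, or to $[4v']_0$.
\end{itemize}
After the first outcome of step 2, 3 or 4, Alice's point is in the polytope of the current level, and one more move takes her to its vertices. With probability $1/8$ none of these outcomes occurs, and the cycle starts again with $4v'$ in place of $v$.

(b) Define
\[g(v)=\max\{0,-\eta\cdot v\},\qquad g^*(v)=\sum_{r\geq1}4^{-r}\sum_{G\text{ of length }r}g(Gv).\]
The inner sum runs over $2^r$ products, each of them a contraction. So $g$ and $g^*$ are sublinear and Lipschitz, and
\begin{equation}
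\label{Eq:Recursion}
4g^*(v)=(g+g^*)(G_+v)+(g+g^*)(G_-v).
\end{equation}
Set
\begin{align*}
f(\bu,0)&=g^*(u_0+u_++u_-),\\
f(\bu,\pm1)&=\tfrac12(g+g^*)(G_\pm u_0+u_\pm)+c_1\|u_\mp\|,\\
f(\bu,\pm2)&=g(u_\pm)+c_2\big(\|u_0\|+\|u_\mp\|\big),
\end{align*}
and interpolate linearly in $\ell$. Then $f$ is sublinear in $\bu$ and vanishes on $\Gamma_\ell\times\{\ell\}$. Also $f(\bu^*,0)=g^*(v_0)>0$, because the instance is not positive. Convexity in $\ell$ amounts to
\[2f(\bu,0)\leq f(\bu,1)+f(\bu,-1),\qquad 2f(\bu,\pm1)\leq f(\bu,0)+f(\bu,\pm2).\]
By Eq.~\eqref{Eq:Recursion}, the first inequality is an equality when $u_+=u_-=0$. Since $g$ and $g^*$ are Lipschitz, it holds everywhere once $c_1$ is large. The second is an equality when $u_0=u_\mp=0$. With $c_1$ fixed, it holds everywhere once $c_2$ is large.
\end{proof}

\section{Calculation of the Costs}

\begin{proof}[Proof of Lemma~\ref{Lem:Cost}]
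We use $E_C(\rho)=\lim_n E_F(\rho^{\otimes n})/n$, where $E_F$ is the entanglement of formation \cite{HHT}. Each $\psi_z$ is maximally entangled of Schmidt rank $N$, so $E_C(\rho)\leq\log N$. For the lower bound we estimate overlaps with product vectors, as in Ref.~\cite{VC}. Assign the projector $\op{\psi_z}{\psi_z}$ to each test tile and each corner. To each reference tile assign the identity on that tile tensored with the maximally entangled state of the registers. The sum $\Pi$ of these projectors is a projector whose range contains the support of $\rho$. The partial transposes of the summands have norm $1/N$ and live on the orthogonal blocks given by the tiles. Hence the partial transpose of $\Pi^{\otimes n}$ has norm $N^{-n}$, and $\Pi^{\otimes n}$ has expectation at most $N^{-n}$ in every product state. All squared Schmidt coefficients of a unit vector in the support of $\rho^{\otimes n}$ are therefore at most $N^{-n}$. This gives $E_F(\rho^{\otimes n})\geq n\log N$.

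For the key cost we use Winter's formula \cite{Winter}, $K_C(p)=\min I(XY:W|\overline Z)$. The minimum is over Markov chains $XY-Z-\overline Z$ and $X-W\overline Z-Y$. Taking $\overline Z=Z$ and letting $W$ be Alice's register gives $K_C(p)\leq\log N$.

Now let $\mc{R}$ be a product set contained in the support of $p_{XY}$. Suppose it contains two points $(xj,\,y(j+\phi_z))$ and $(x'j',\,y'(j'+\phi_z))$ of the support of $p_{XY|z}$. Then it contains $(xj,\,y'(j'+\phi_z))$. The pair $(x,y')$ lies in the tile of $z$, and all components of a tile have the same shift, so $j=j'$. Thus $\mc{R}$ has probability at most $1/N$ under each $p_{XY|z}$, and so also under each mixture $p_{XY|\bar z}$. The support of the product distribution $p_{XY|w\bar z}$ is such a set. Therefore $D(p_{XY|w\bar z}\|p_{XY|\bar z})\geq\log N$, and averaging gives $K_C(p)\geq\log N$.
\end{proof}

\section{Distillation for Positive Instances}

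\begin{proof}[Proof of Proposition~\ref{Prop:Yes}]
We give a discussion about the symbols of one copy in which every pair $(a,b)$ is admissible. In the quantum case a splitting $a=\sum_ma_m$ is carried out by the diagonal Kraus operators $\sqrt{a_m/a}$.

\emph{The walk.} Represent the point $\bu$ by the function with $a(\iota,w)=\hat{\bu}(\iota)$ and $a=1$ on all other symbols. Represent the level $\ell$ by $b(\nu,h)=\hat\ell(\nu)$ and $b=1$ on the lock symbols. These maps are affine, they send the starting position to $a=b=1$, and their values meet every condition in Table~\ref{Tab:Tests}. So the walk of Lemma~\ref{Lem:Walk}(a) is an admissible discussion, in which the pair at each node is scaled by the probability of reaching that node. The representing functions are at most $2$. Hence, for any symbols, the discussion fails to reach an exit with probability at most $4\cdot8^{-r}$.

\emph{The exit.} At exit $t$, Bob splits his function into the two functions $\frac12\hat\ell_t(\nu)(1\pm h_t)$, each with value $\frac12$ on his lock symbols. Both are admissible, and the value of $h_t$ is now public. Alice then splits her function into $\frac12\hat{\bu}_t(\iota)(1\pm w_{t,h_t})$, with $a(e_\pm)=1$ and $a(e_\mp)=0$. She gives $x_1,x_2,x_3$ the value $a(e_+)$ and $x_4$ the value $a(e_-)$. This is Eq.~\eqref{Eq:Lh} with $\lambda_t=\pm\frac12$, for every flag $(\nu,h)$ that is still live. So the pair is admissible.

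\emph{Opening the locks.} Arrange the lock symbols in the cycle of groups
\[\{x_1,x_2,x_3\}\to\{y_4\}\to\{x_4\}\to\{y_1,y_2,y_3\}\to\{x_1,x_2,x_3\}.\]
The symbols of each group occur in the list of only one test, and the flag of that test is in the preceding group. After the exit, one of Alice's groups has weight zero. Whenever a group has weight zero, the owner of the next group announces his or her symbol if it is in that next group, and otherwise says that it is not. All outcomes are admissible, because those symbols occur in the list of no live test. If no symbol is announced, the next group now has weight zero and the step is repeated. Once all four groups have weight zero, no test on Bob is live, and he announces his symbol.

In every branch, one party has now announced a symbol. The other party announces the tile. This is admissible too: the only live test on that party, if there is one, has the announced symbol as its flag, and its list lies within one tile.

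Suppose that the tile belongs to a test. By admissibility all $N$ terms of $\psi_z$ have received equal weight. The parties then hold a known maximally entangled state of Schmidt rank $N$. In the classical case their common register is uniform given $Z$ and the transcript. For any other tile the registers were never touched, and the shift is known. Applying this to each copy achieves the rate $(1-4\cdot8^{-r})\log N$ for every $r$. The reverse inequalities follow from Lemma~\ref{Lem:Cost}.
\end{proof}

\section{From Many Copies to One}

Here we prove Proposition~\ref{Prop:Reduction}. By assumption there are protocols on $n$ copies, with $n\to\infty$ and vanishing error, that produce a maximally entangled state of rank $N'$ or a secret key on $N'$ values, where $\log N'\geq n\log N-o(n)$. We may take them to have finitely many rounds and outcomes \cite{CLMOW}. In the quantum case we refine all local operations and announce all outcomes. A transcript $m$ then has a single Kraus operator $A_m\otimes B_m$ with values in $\mathbb{C}^{N'}\otimes\mathbb{C}^{N'}$. Put
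\[\kappa=100\,N^n/N'.\]

Run the protocol on $n$ copies of the decoupled source. A party with label $(\sigma,j)$ uses $\ket{\sigma,j}$ as input, measured in the standard basis in the classical case. Let $\tilde P$ be the resulting law of $(S^n,R^n,M)$. Under $\tilde P$, each message depends only on the sender's labels and on earlier messages, so $\tilde P$ is a classical protocol. We will find an event of probability $2^{-o(n)}$ on which it hides the registers and rules out corners. We then condition on this event and pass to one coordinate.

\subsection{What Success Implies for the Decoupled Source}

Fix $(m,z^n)$ with $\tilde P(m|z^n)>0$. Other pairs also have probability zero on the true source. Let $j$ range over $\mathbb{Z}_N^n$, and put $\phi=(\phi_{z_1},\dots,\phi_{z_n})$. We attach an $N'\times N^n$ matrix $\sA$ to Alice. In the quantum case its column $\sA_j$ is $A_m\bigotimes_i\ket{\sigma_{z_i,j_i},j_i}$. In the classical case, the probability of transcript $m$ and keys $k,k'$ factorizes as $A_{mk}(X^n)B_{mk'}(Y^n)$, and $\sA_{kj}$ is the square root of the mean of $A_{mk}$ on the input determined by $(z^n,j)$. Define $\sB$ in the same way, and rescale both matrices to Hilbert-Schmidt norm one. Then
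\begin{equation}
\label{Eq:Columns}
\tilde P(j,j'|m,z^n)=\|\sA_j\|^2\,\|\sB_{j'}\|^2.
\end{equation}
A dot between vectors denotes the bilinear product, without conjugation.

\begin{lemma}
\label{Lem:Overlap}
There are matrices $\sA'$ and $\sB'$, depending only on $\sA$ and only on $\sB$ respectively, with the following properties. Their columns are no longer than the corresponding columns of $\sA$ and $\sB$. Their squared operator norms are at most $\kappa/N^n$. The overlap $\omega=\sum_j\sA'_j\cdot\sB'_{j+\phi}$ satisfies $\E_{\tilde P}|\omega|^2\geq25/\kappa$ for large $n$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the probability of $m$ given $z^n$ on the true source, divided by $\tilde P(m|z^n)$. Call $(m,z^n)$ \emph{good} if, conditioned on it, the output on the true source has error at most $0.01$. The error is one minus the squared fidelity in the quantum case. In the classical case it is the variation distance of $(k,k')$ from a pair of equal uniform keys. For large $n$, good pairs have probability at least $1/2$ on the true source. So it suffices to show that for good pairs
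\begin{equation}
\label{Eq:Good}
|\omega|^2\geq\frac{\Lambda N'}{2N^n}.
\end{equation}

\emph{Quantum case.} The output vector is proportional to $\sum_{k,k'}\sX_{kk'}\ket{k,k'}$, where $\sX=\sum_j\sA_j\sB_{j+\phi}^T$. Comparing normalizations gives $\|\sX\|_2^2=\Lambda/N^n$. Goodness says that $|\tr\sX|^2\geq0.99\,N'\|\sX\|_2^2$. Let $\Pi_A$ project onto the eigenspaces of $\sA\sA^\dagger$ with eigenvalue at most $100/N'=\kappa/N^n$, and put $\sA'=\Pi_A\sA$. Define $\Pi_B$ and $\sB'$ likewise. The complements of these projectors have rank at most $N'/100$. Since $\omega=\tr(\Pi_A\sX\Pi_B^T)$, the Cauchy-Schwarz inequality gives $|\tr\sX-\omega|\leq0.2\sqrt{N'}\|\sX\|_2$. This proves Eq.~\eqref{Eq:Good}.

\emph{Classical case.} Put $\alpha_{kj}=\sA_{kj}^2$ and $\beta_{kj}=\sB_{kj}^2$. On the true source, the conditional law of the two keys and Alice's registers is
\[\Pr(k,k',j)=N^n\alpha_{kj}\,\beta_{k',j+\phi}/\Lambda.\]
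Form $\sA'$ by keeping the entry $(k,j)$ only if $\alpha_{kj}$ is more than half of the sum of its column and the sum of row $k$ of $\alpha$ is at most $100/N'$. At most one entry per column is kept. So $\sA'\sA'^T$ is diagonal, with entries at most $100/N'$. Form $\sB'$ in the same way.

If $(k,j)$ fails the column condition, then $\alpha_{kj}\leq\sum_{l\neq k}\alpha_{lj}$. The total of $\Pr(k,k,j)$ over such entries is thus at most the probability that the keys differ, which is at most $0.01$. The same holds for Bob. The two row conditions remove at most $0.02N'$ values of $k$. Let $P_k$ be the sum of $\Pr(k,k,j)$ over those $j$ for which both parties keep their entry. It follows that $\sum_k\min\{P_k,1/N'\}\geq0.99-0.02-0.02$. Therefore
\[\omega\geq\sqrt{\Lambda/N^n}\sum_k\sqrt{P_k}\geq\sqrt{\Lambda N'/N^n}\sum_k\min\{P_k,1/N'\}\geq0.95\sqrt{\Lambda N'/N^n},\]
which again proves Eq.~\eqref{Eq:Good}.
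\end{proof}

Since $|\omega|\leq1$, the lemma shows that $\kappa\geq25$. We put $\epsilon=11(\log\kappa)/n$, which tends to zero.

\subsection{Conditioning on a Large Event}

Let $C_i=\square$ if $Z_i$ is a corner, and let $C_i=Z_i$ otherwise.

\begin{lemma}
\label{Lem:Event}
There are a law $P$ of $(S^n,R^n,M)$ and corner-valued functions $z_i^\times(m,c^n)$ such that
\begin{itemize}
\item[(P1)] $D(P\|\tilde P)\leq\epsilon n$;
\item[(P2)] $H(J^nJ'^n|MZ^n)\geq2n\log N-\epsilon n$ under $P$;
\item[(P3)] $Z_i\neq z_i^\times(M,C^n)$ for all $i$, with probability one under $P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mc{G}$ be the event $|\omega|^2\geq1/\kappa$. By Lemma~\ref{Lem:Overlap} and $|\omega|\leq1$, we have $\E_{\tilde P}[1_{\mc{G}}|\omega|]\geq1/\kappa$.

Fix $(m,c^n)$. Describe the corners at the positions with $c_i=\square$ by two bit strings $u$ and $v$, where $u_i=1$ means $x_2$ and $v_i=1$ means $y_2$. Set both to zero elsewhere. Then $\phi=uv$ coordinatewise, $\sA'$ depends only on $u$, and $\sB'$ depends only on $v$. Moreover $u$ and $v$ are independent under $\tilde P(\cdot|m,c^n)$, because their prior is uniform and $\tilde P(m|z^n)$ factorizes. Expectations in the next two displays refer to this conditional law.

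For a character $\chi$ of $\mathbb{Z}_N^n$, put
\[\hat{\sA}_u(\chi)=N^{-n/2}\sum_j\chi(j)\sA'_j,\qquad \hat{\sB}_v(\chi)=N^{-n/2}\sum_j\overline{\chi(j)}\,\sB'_j.\]
These vectors have squared length at most $\kappa/N^n$, and $\omega=\sum_\chi\chi(uv)\,\hat{\sA}_u(\chi)\cdot\hat{\sB}_v(\chi)$. Let $\gamma(u,v)$ equal $\bar\omega/|\omega|$ on $\mc{G}$ and zero elsewhere. Let $T_\chi$ be the operator with kernel $\gamma(u,v)\chi(uv)$ between the $L^2$ spaces of the conditional laws of $v$ and $u$. Applying its norm to each vector component gives $\E[1_{\mc{G}}|\omega|]\leq\kappa\,\E_\chi\|T_\chi\|$, with $\chi$ uniform. If $(u',v')$ is an independent copy of $(u,v)$, the standard fourth-moment bound reads
\[\|T_\chi\|^4\leq\tr(T_\chi T_\chi^\dagger)^2=\E\Big[\gamma(u,v)\overline{\gamma(u',v)}\gamma(u',v')\overline{\gamma(u,v')}\;\chi\big((u-u')(v-v')\big)\Big].\]
Averaging over $\chi$ turns the last factor into the indicator of $(u-u')(v-v')=0$. So for some fixed $(u',v')$, the event that $\mc{G}$ holds and $(u_i,v_i)\neq(1-u'_i,1-v'_i)$ at all corner positions has conditional probability at least $(\E[1_{\mc{G}}|\omega|]/\kappa)^4$. Let $z_i^\times$ be the corner $(1-u_i',1-v_i')$ at these positions, and any corner elsewhere. By Jensen's inequality over $(m,c^n)$, the event
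\[\mc{G}'=\mc{G}\cap\{Z_i\neq z_i^\times(M,C^n)\text{ for all }i\}\]
has $\tilde P(\mc{G}')\geq\kappa^{-8}$. It depends only on $(M,Z^n)$.

Call a column of $\sA$ \emph{light} if $\|\sA_j\|^2\leq2\kappa^2/N^n$. There are at most $N^n/(2\kappa^2)$ other columns, and they contribute at most $1/(2\kappa)$ to $\|\sA'\|_2^2$. On $\mc{G}$ we have $\|\sA'\|_2^2\geq|\omega|^2\geq1/\kappa$. Hence the light columns of $\sA$ have total squared length at least $1/(2\kappa)$, and the same is true for $\sB$. Let $\mc{E}$ be the event that $\mc{G}'$ holds and that both $J^n$ and $J'^n$ index light columns. By Eq.~\eqref{Eq:Columns}, $\tilde P(\mc{E})\geq\kappa^{-8}(2\kappa)^{-2}\geq\kappa^{-11}$. The law $P=\tilde P(\cdot|\mc{E})$ therefore satisfies (P1) and (P3). It satisfies (P2) because $P(j,j'|m,z^n)\leq(4\kappa^3/N^n)^2\leq\kappa^7N^{-2n}$.
\end{proof}

\subsection{Selecting One Coordinate}

The conditioned law $P$ is no longer a protocol. We now show that a random coordinate of it, with suitable side information, is close to one. The use of two hidden sets of independent random sizes is adapted from the direct product arguments of Refs.~\cite{Raz,BRWY}.

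\begin{proof}[Proof of Proposition~\ref{Prop:Reduction}]
Let $L=\lceil\sqrt\epsilon\,n\rceil$, so that $L=o(n)$. Choose two sizes independently and uniformly from $\{L,\dots,2L-1\}$. Choose uniformly random disjoint sets $U,U'\subset\{1,\dots,n\}$ of these sizes, and a uniformly random $i$ outside both. Define
\[O_0=\big(i,U,U',S_{(U\cup i)^c},R_{(U'\cup i)^c}\big),\qquad O=(O_0,M),\]
and let $P^*$ be the law of $(S_i,R_i,O)$ under $P$.

Define the defect of any law $P'$ of $(S,R,O)$, with $(S,R)$ in the support of $\pi$, as $\sum_o(V_1+V_2)(q_o)$ with $q_o(s,r)=P'(s,r,o)/\pi(s,r)$. For a protocol run on $\pi$ this is the earlier definition. Each term of the defect is Lipschitz in variation distance, with a constant that does not depend on the range of $O$. It thus suffices to show that $P^*$ is close to a protocol run on $\pi$, and that each term of its defect tends to zero.

\emph{Closeness to a protocol.} For disjoint $U,U'$, let $\Delta(U,U')$ be the relative entropy between the laws of $(S_{U^c},R_{U'^c},M)$ under $P$ and under $\tilde P$. The chain rule writes it as a term for the labels plus one nonnegative term for each message $M_k$. Let $\Delta_A(U,U')$ be the sum of the label term and the terms of Alice's messages. By (P1), both $\Delta$ and $\Delta_A$ lie in $[0,\epsilon n]$.

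Under $\tilde P$, the probability of $m_{<k}$ given the labels is a product $\alpha(s^n)\beta(r^n)$. Given $(S_{U^c},R^n,M_{<k})$, the law of $S_U$ is therefore proportional to $\pi^{\otimes U}(s_U|r_U)\,\alpha(s^n)$. So the conditional law of Alice's next message depends only on $(S_{U^c},R_U,M_{<k})$. In particular it is the same whether or not $R_i$ is given. It follows that
\[\E\big[\Delta_A(U,U')-\Delta_A(U,U'\cup i)\big]=\E\,D\big(P^*_{R|S,O_0}\big\|\pi_{R|S}\big)+\sum_{k\text{ Alice}}I(M_k:R\,|\,S,O_0,M_{<k}),\]
with mutual informations taken under $P^*$. Given the sizes, $(U,U'\cup i)$ is again a uniformly random disjoint pair. The left side thus telescopes in the size of $U'$, and it is at most $\epsilon n/L\leq\sqrt\epsilon$. Exchanging the parties gives $\sum_{k\text{ Bob}}I(M_k:S|R,O_0,M_{<k})\leq\sqrt\epsilon$. Also $D(P^*_S\|\pi_S)\leq\epsilon$, by (P1) and because $i$ is uniform.

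Consider the following protocol on one pair of labels. Alice announces $O_0$, drawn from $P^*(\cdot|S)$. Then each $M_k$ is drawn by its sender from its law under $P^*$ given the sender's label and the transcript so far. By the chain rule, the relative entropy of $P^*$ with respect to this protocol run on $\pi$ is the sum of the terms just bounded. It is at most $\epsilon+2\sqrt\epsilon$, and Pinsker's inequality gives closeness in variation distance.

\emph{The relations (R1).} Let $B=U\cup i$. By (P2), $H(J_B|M,Z^n,J'^n,J_{B^c})\geq|B|\log N-\epsilon n$ for each value of $B$. The index $i$ is uniform in $B$. So subadditivity gives, on average,
\[H(J_i|M,Z^n,J'^n,J_{B^c})\geq\log N-\sqrt\epsilon.\]
Together with $(i,U,U')$, the conditioning variables determine $(O,Z_i,J_i')$. Hence $P^*$ is close to a law in which $J$ is uniform given $(O,Z,J')$. For that law, $q_o$ does not depend on $j$. The argument for $j'$ is symmetric.

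\emph{The relations (R2).} Telescoping the full divergence in the size of $U$ gives
\[\E\,D\big(P_{S_i|R_i,O}\big\|\tilde P_{S_i|R_i,O}\big)=\E\big[\Delta(U,U')-\Delta(U\cup i,U')\big]\leq\sqrt\epsilon.\]
So $P^*$ is close to the law $P^*(r,o)\tilde P(s|r,o)$. For that law and for fixed $r$, the function $q_o(s,r)$ is proportional to $\tilde P(o|s,r)$. This probability is linear in the density matrix that Alice prepares from $s$. By Eq.~\eqref{Eq:Signs}, Alice's relations (R2) therefore hold exactly for that law. The argument for Bob's is symmetric.

\emph{The excluded corner.} Let $B=U\cup U'$, so that $i$ is uniform in $B^c$. For each value of $B$, the chain rule gives
\[\sum_{i\in B^c}I\big(Z_i:C_B\,\big|\,M,C_{B^c},Z_{B^c\cap[1,i)}\big)\leq H(C_B)\leq4L\log|\mc{Z}|.\]
The average term tends to zero. Draw $\hat C_B$ afresh from the law of $C_B$ given the conditioning variables, and form the guess $z_i^\times(M,C_{B^c},\hat C_B)$. By (P3) and Pinsker's inequality, $Z_i$ equals this guess with probability $o(1)$. Such an equality forces $C_i=\square$, so its probability is unchanged if the guess is always computed as though $C_i=\square$. Since $O$ determines $Z_l$ for all $l\in B^c\setminus i$, the guess is then a randomized function of $O$. Thus $\sum_o\min_zP^*(Z=z,o)\to0$, where the minimum is over the four corners. This implies $\sum_oV_2(q_o)\to0$.
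\end{proof}

\section{A Lower Bound on the Defect}

Here we prove Proposition~\ref{Prop:No}. Let $f$ be the function of Lemma~\ref{Lem:Walk}(b). For nonnegative functions $a$ and $b$ on the symbols, we decode a point and a level by
\[\bu(a)=\bar\xi\,\bu^*+\tfrac32\big(\xi(i,+)-\xi(i,-)\big)_{i=1}^{3d},\qquad \ell(b)=\frac{\zeta(+)-\zeta(-)}{\bar\zeta}\in[-2,2].\]
If $\xi=\hat{\bu}$ and $\zeta=\hat\ell$, these formulas return $\bu$ and $\ell$. Put $F(a,b)=\bar\zeta\,f(\bu(a),\ell(b))$, with $F=0$ when $\bar\zeta=0$. The function $F$ is continuous and sublinear in each argument, and $F(1,1)>0$.

Call $(a,b)$ \emph{locked} if it is admissible and meets the conditions in the last five rows of Table~\ref{Tab:Tests}, whether or not their flags are live. The locked pairs form a closed set.

\begin{lemma}
\label{Lem:Locked}
If a locked pair vanishes at some lock symbol, then $F(a,b)\leq0$.
\end{lemma}

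\begin{proof}
We may assume $\bar\zeta>0$. Then Bob's lock symbols have positive weight, so $a(e_+)=0$ or $a(e_-)=0$. Some flag $(\nu,h)$ is live, so $a$ has the form \eqref{Eq:Lh}, and $|\sum_t\lambda_t|=\bar\xi$. Choosing the signs $w_{t,h_t}$ opposite to those of the $\lambda_t$ and using $a\geq0$, we get $\xi\geq\sum_t|\lambda_t|\hat{\bu}_t$. The right side has mean $\sum_t|\lambda_t|\geq\bar\xi$, so equality holds. Hence $\bu(a)=\sum_t|\lambda_t|\bu_t$.

Suppose $\lambda_t\neq0$. Then $a$ depends on $w_{t,h_t}$, so it lies in no $L_{h'}$ with $h'_t=-h_t$. By admissibility, $b(\nu,h')=0$ for all such $h'$ and both $\nu$. Averaging Eq.~\eqref{Eq:LB} over these $h'$ shows that $\zeta$ is proportional to $\hat\ell_t$, that is, $\ell(b)=\ell_t$. Sublinearity now gives $f(\bu(a),\ell(b))\leq\sum_t|\lambda_t|f(\bu_t,\ell_t)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:No}]
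From now on, $a$ and $b$ are nonnegative functions on the labels $\Sigma_A\times\mathbb{Z}_N$ and $\Sigma_B\times\mathbb{Z}_N$, with means $|a|$ and $|b|$. We write $V_1(a,b)$ and $V_2(a,b)$ for the values on $q=a\otimes b$. We evaluate $F$ on the symbol functions $a(\cdot,0)$ and $b(\cdot,0)$. A \emph{lock label} is a label whose vector is a lock symbol. Let $\mc{K}$ be the compact set of pairs with $|a|=|b|=1$ that do not depend on the registers and whose symbol functions are locked.

First, if $|a|=|b|=1$, $V_1(a,b)=0$ and all lock labels have positive weight, then $(a,b)\in\mc{K}$. To see this, note that every $\sigma\in\Sigma_A$ is Alice's constant vector in a component where Bob's vectors include a lock symbol. This is a reference component if $\sigma$ is supported on $\mc{A}_0$, a corner for $x_1$ and $x_2$, and the test with that flag for $x_3$ and $x_4$. By (R1), $a(\sigma,j)$ does not depend on $j$, and the same argument applies to $b$. Then (R2) says that $\E_\varsigma\,a(\mu,\varsigma)=\mu(a)$, and likewise for $b$. Finally, (R1) for the component of a live test says that all vectors of that test have equal weight, so its condition holds. All tests with a lock flag are live, so the pair is locked.

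Put $F_0(a,b)=F(a,b)-\frac12F(1,1)\,|a||b|$. This function is sublinear in each argument, and $F_0(1,1)>0$. By Lemma~\ref{Lem:Locked} and compactness, there is $\delta\in(0,1)$ such that all lock labels have weight greater than $\delta$ on $\mc{K}\cap\{F_0\geq0\}$. Let $\Omega$ be the set of pairs with $a\geq\delta|a|$ and $b\geq\delta|b|$ on all lock labels. Let $\partial\Omega$ be the subset on which one of these inequalities is tight. The normalized pairs in $\partial\Omega$ with $F_0\geq0$ form a compact set, on which $V_1>0$ by the previous paragraph. On all of $\Omega$ we have $V_2\geq\delta^2|a||b|$. By homogeneity there is thus a constant $c>0$ with
\begin{equation}
\label{Eq:Boundary}
F_0\leq cV_1\ \text{ on }\partial\Omega,\qquad F_0\leq cV_2\ \text{ on }\Omega.
\end{equation}

Now take any finite protocol tree. For a node with pair $(a,b)$, let $\mc{D}$ be the sum of $V_1+V_2$ over the leaves below it. The triangle inequality gives $V_1(a,b)\leq\mc{D}$ at every node. We show by induction from the leaves that
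\[F_0(a,b)\leq c\,\mc{D}\qquad\text{at every node with }(a,b)\in\Omega.\]
For leaves and for nodes in $\partial\Omega$ this follows from Eq.~\eqref{Eq:Boundary}. At any other node, suppose that Alice splits $a=\sum_ma_m$, and let $\mc{D}_m$ belong to child $m$. We weaken her message so that it does not leave $\Omega$, as in Refs.~\cite{Domino,KKB}. Let $\vartheta_m\geq0$ be the least number with $(a_m+\vartheta_ma,b)\in\Omega$. It exists because $a$ satisfies its inequalities strictly. If $\vartheta_m=0$, the induction hypothesis applies to the child. If $\vartheta_m>0$, the pair lies in $\partial\Omega$ and Eq.~\eqref{Eq:Boundary} applies. In both cases $F_0(a_m+\vartheta_ma,b)\leq c(\mc{D}_m+\vartheta_m\mc{D})$. Summing over $m$ and using sublinearity,
\[\Big(1+\sum_m\vartheta_m\Big)F_0(a,b)\leq c\Big(1+\sum_m\vartheta_m\Big)\mc{D}.\]
Bob's messages are handled in the same way, which completes the induction. The root $(1,1)$ lies in $\Omega$. So every protocol has defect at least $F_0(1,1)/c>0$.
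\end{proof}

\end{document}
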